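# A short proof of the AND/OR theorem for perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bruce and Easdown showed that, given $N\ge 1$ and $m\ge 2$, there are $m$ predicates of order 1 such that joining them one at a time by conjunctions and disjunctions always gives order greater than $N$. We prove this by taking an average and completing a square. The argument needs no compactness, duality or rational approximation, and shows that majority predicates on disjoint sets of size $2(4m+1)^{2N}$ suffice.

2020 *Mathematics subject classification*: 68Q17.

## 1. Introduction

The AND/OR Theorem of Minsky and Papert [6, Chapter 4] says that the conjunction and the disjunction of two predicates of order 1 can have arbitrarily large order. Bruce and Easdown [2] amended the proof so that one pair serves for both operations, and extended the result to $m$ predicates. Both proofs symmetrize majority predicates to obtain a sequence of polynomials, pass to a limit polynomial by compactness, and then show that its signs are impossible.

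Later proofs are quantitative. For the conjunction of two majorities on $n$ points each, O'Donnell and Servedio [8] obtained order $\Omega(\log n/\log\log n)$ by solving a dual linear program. Sherstov [10] obtained $\Omega(\log n)$ through duality and rational approximation, matching the upper bound of Beigel, Reingold and Spielman [1]. Recently Bun and Juvekar [3, Section 1.1] gave a short argument that no polynomial has the sign pattern of a quadrant throughout a square about the origin. For the version with coordinates bounded away from zero, which is the kind a finite problem needs, they appeal to approximation theory.

We work on one finite grid from the start. Our observation (Theorem 2) is that the grid contains a point at which a single term of the polynomial outweighs all the others together, and that this point can be read off from the largest rescaled coefficient. At the reflections of this point the polynomial has the signs of a monomial, which AND and OR do not. This replaces both the compactness argument and the analysis of the limit in [2]. It also recovers Sherstov's logarithmic lower bound with no further work.

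The majority predicates, the averaging step and the contrast between even and odd exponents come from [6] and [2]. Geometrically spaced points appear in [7], [8] and [10]. Domination by one term is what Purbhoo [9] calls *lopsidedness*, and Forsgård [4] verifies it by summing over the integer lattice, as we do. Locating a large term by comparing the coefficients with a log-concave sequence is the idea of the Wiman–Valiron method [5]. Our contribution is the short proof of the AND/OR Theorem that results from combining these ideas.

## 2. Preliminaries

A *predicate* on a finite set $R$ assigns 0 (false) or 1 (true) to each $X\subseteq R$. We write $[E]$ for the truth value of a statement $E$. The *order* of a predicate $\psi$ is the least $N\geq 0$ for which

$$\psi(X)=\Big[\sum_\phi \alpha_\phi\,\phi(X)>\theta\Big]\qquad\text{for all }X\subseteq R,$$

where $\theta$ and the $\alpha_\phi$ are real, and each predicate $\phi$ in the sum depends only on $X\cap S_\phi$ for some set $S_\phi$ of at most $N$ points.

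The *mask* of $A\subseteq R$ is $\mu_A(X)=[A\subseteq X]$. If $\phi$ depends only on $X\cap S$, then

$$\phi=\sum_{B\subseteq S}\phi(B)\,\mu_B\prod_{p\in S\setminus B}(1-\mu_{\{p\}}),$$

which expands into a linear combination of masks of subsets of $S$. Also $\mu_\emptyset=1$. So a predicate of order at most $N$ has the form $[P(X)>0]$, where $P$ is a linear combination of masks $\mu_A$ with $|A|\le N$.

As in [2], $\operatorname{AND/OR}(\psi_1,\dots,\psi_m)$ denotes the set of predicates

$$(\cdots((\psi_1\circ_2\psi_2)\circ_3\psi_3)\cdots)\circ_m\psi_m,\qquad \circ_2,\dots,\circ_m\in\{\wedge,\vee\}.$$

From now on $R$ is the union of disjoint sets $A_1,\dots,A_m$, each of size $2n$. The *profile* of $X\subseteq R$ is the vector $\mathbf x$ with coordinates $x_i=|X\cap A_i|-n$. The profiles are exactly the points of the grid $G=\{-n,\dots,n\}^m$.

The first result is the symmetrization of Minsky and Papert [6]. We include its proof.

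**THEOREM 1 (Averaging).** *Let $\psi$ be a predicate of order at most $N$ such that $\psi(X)=f(\mathbf x)$ depends only on the profile $\mathbf x$ of $X$. Then there is a real polynomial $Q$ of degree at most $N$ with $f(\mathbf x)=[Q(\mathbf x)>0]$ for all $\mathbf x\in G$.*

**PROOF.** Write $\psi=[P>0]$ as above, and let $Q(\mathbf x)$ be the mean of $P(X)$ over the sets $X$ with profile $\mathbf x$. The numbers averaged are all positive if $f(\mathbf x)=1$, and none is positive if $f(\mathbf x)=0$. Hence $f(\mathbf x)=[Q(\mathbf x)>0]$.

A uniformly random set with profile $\mathbf x$ consists of $n+x_i$ random points of $A_i$, chosen independently for each $i$. So, with $v_i=|A\cap A_i|$, the mean of $\mu_A$ is

$$\prod_{i=1}^m\ \prod_{j=0}^{v_i-1}\frac{n+x_i-j}{2n-j}.$$

This is a polynomial in $\mathbf x$ of degree $|A|$, so $Q$ is a polynomial of degree at most $N$. ∎

**THEOREM 2 (Dominant term).** *Let $Q$ be a nonzero real polynomial in $m$ variables, of degree at most $N$. There are a nonzero term $T$ of $Q$ and positive integers $r_1,\dots,r_m\le(4m+1)^{2N}$ such that $Q$ and $T$ have the same sign at each of the points $(\pm r_1,\dots,\pm r_m)$.*

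**PROOF.** Put $M=4m+1$, and write the terms of $Q$ in the form

$$T_{\mathbf b}(\mathbf x)=c_{\mathbf b}\,M^{-\|\mathbf b\|^2}x_1^{b_1}\cdots x_m^{b_m},\qquad\text{where }\|\mathbf b\|^2=b_1^2+\dots+b_m^2.$$

Choose $\mathbf a$ with $|c_{\mathbf a}|$ as large as possible. Let $T=T_{\mathbf a}$ and $r_i=M^{2a_i}\le M^{2N}$. At each point $(\pm r_1,\dots,\pm r_m)$, completing the square gives

$$|T_{\mathbf b}|=|c_{\mathbf b}|\,M^{2\mathbf a\cdot\mathbf b-\|\mathbf b\|^2}=|c_{\mathbf b}|\,M^{\|\mathbf a\|^2-\|\mathbf b-\mathbf a\|^2}\le |T|\,M^{-\|\mathbf b-\mathbf a\|^2}.$$

Sum over $\mathbf b\ne\mathbf a$. Since $\sum_{j\in\mathbb Z}M^{-j^2}\le\sum_{j\in\mathbb Z}M^{-|j|}=1+\frac1{2m}$, we get

$$\frac{|Q-T|}{|T|}\le\sum_{\mathbf k\in\mathbb Z^m\setminus\{\mathbf 0\}}M^{-\|\mathbf k\|^2}\le\Big(1+\frac1{2m}\Big)^m-1<\sqrt e-1<1.$$

Thus $Q$ has the sign of $T$ at these points. ∎

## 3. The main theorem

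The following is [2, Theorem 4], with an explicit size for $R$.

**THEOREM 3.** *Let $N\ge1$, $m\ge2$ and $n\ge(4m+1)^{2N}$ be integers, and let $R$ be the union of disjoint sets $A_1,\dots,A_m$ of size $2n$. Then the predicates*

$$\psi_i(X)=[\,|X\cap A_i|\ge n\,]\qquad(i=1,\dots,m)$$

*have order 1, while each member of $\operatorname{AND/OR}(\psi_1,\dots,\psi_m)$ has order greater than $N$.*

Taking $m=2$ and $N=\lfloor\log_{81}n\rfloor$ gives the AND/OR Theorem with the rate of growth found in [10, Theorem 1.10].

**COROLLARY 4.** *For $m=2$ and $n\ge81$, the orders of $\psi_1\wedge\psi_2$ and $\psi_1\vee\psi_2$ both exceed $\log_{81}n$.*

**PROOF OF THEOREM 3.** The predicate $\psi_i=\big[\sum_{p\in A_i}\mu_{\{p\}}>n-1\big]$ is not constant, so its order is 1.

Suppose that $\psi\in\operatorname{AND/OR}(\psi_1,\dots,\psi_m)$ has order at most $N$. In terms of the profile, $\psi_i(X)=[x_i\ge0]$. So Theorem 1 gives a polynomial $Q$ of degree at most $N$ with

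$$(\cdots([x_1\ge0]\circ_2[x_2\ge0])\cdots)\circ_m[x_m\ge0]=[Q(\mathbf x)>0]\qquad\text{for all }\mathbf x\in G.\tag{1}$$

In particular $Q(\mathbf 0)>0$, so $Q$ is nonzero. Take $T=c\,x_1^{a_1}\cdots x_m^{a_m}$, with $c\neq0$, and $r_1,\dots,r_m$ from Theorem 2.

For $s,t\in\{-1,1\}$ the point $(sr_1,\dots,sr_{m-1},tr_m)$ lies in $G$. At this point the first $m-1$ brackets in (1) all equal $[s>0]$. Since $u\wedge u=u\vee u=u$, and $Q$ has the sign of $T$ there, (1) becomes

$$[s>0]\circ_m[t>0]=\big[\,c\,s^{a_1+\dots+a_{m-1}}\,t^{a_m}>0\,\big].$$

Now change the sign of $t$. The right side changes for both values of $s$ if $a_m$ is odd, and for neither if $a_m$ is even. The left side changes for exactly one value of $s$, namely $s=1$ if $\circ_m$ is $\wedge$ and $s=-1$ if $\circ_m$ is $\vee$. This contradiction proves the theorem. ∎
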